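\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}
\newcommand{\R}{\mathcal R}
\newcommand{\BP}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\x}[1]{x^{(#1)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Superiorization Improves the Worst-Case Statistical Rate of EM and String-Averaging EM in Emission Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that total variation superiorization reduces the worst-case reconstruction error of statistical algorithms by a power of the dose $N$. The setting is planar list-mode emission tomography with a known positive background, and the images have bounded variation and lie between known positive bounds. Error is measured by $\int|x-\mu|^q$, $3/2\le q\le2$. On every pixel grid with at most $N/\log^2N$ pixels, the \textsc{em} algorithm, started from the usual uniform image and stopped at its best iterate, has worst-case expected error at least $cN^{-1/4}$. The same holds for \textsc{em} clipped to a box, and for clipped string-averaging \textsc{em} with small, nonincreasing, square-summable stepsizes. After vanishing proximal total variation perturbations are added, the clipped algorithms keep their limit, but on suitable grids and with a computable stopping rule their error is at most $CN^{-3/10}$. For $q=3/2$ no estimator has a better rate.
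\end{abstract}

\section{Introduction}

Emission tomography estimates an activity distribution from a limited number of detected photons. The maximum likelihood image is usually too noisy to be useful, so the algorithms that compute it are stopped early. What matters about such an algorithm is therefore the quality of the images it visits on the way to its limit.

The \textsc{em} algorithm~\cite{sv} was the first of these methods; \textsc{ramla}~\cite{bd} processes the data incrementally with relaxation; \textsc{saem}~\cite{saem} averages several incremental passes. Superiorization~\cite{hgdc} interlaces an algorithm with small steps that reduce a secondary criterion, such as the total variation. It was applied to \textsc{em} in~\cite{lz,gh} and to incremental algorithms by Helou, Zibetti and Miqueles~\cite{hzm}. These last authors argue that early stopping alone is inferior to explicit regularization and that superiorization narrows the difference, and they support this by experiments. The available theory concerns other matters: convergence of the perturbed methods~\cite{lz,jcj,hzm}, values of the secondary criterion~\cite{bc}, and consistency of early stopping~\cite{rei,hlr}. We know of no earlier theorem showing that superiorization improves the rate at which the true image is recovered.

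Such rates are well studied for other estimators. Minimax theory for emission tomography begins with~\cite{js}, and wavelet estimators are analyzed in~\cite{don,ck}. For images of bounded variation in Gaussian white noise, a multiscale estimator attains, up to logarithms, the optimal exponent that appears below~\cite{am}. Linear estimators are known to be suboptimal on spatially inhomogeneous classes~\cite{don}, but \textsc{em} is not linear.

The present paper compares the algorithms themselves, in the model of the next two subsections. For $3/2\le q\le 2$, we bound the worst-case value of $\E\int|x-\mu|^q$ at dose $N$ as follows.
\begin{itemize}
\item It is $O(N^{-3/10})$ for \textsc{em} and \textsc{saem} superiorized by the proximal step of~\cite{hzm}, with the orthant replaced by a box, on $M\times M$ grids with $N^{3/10}\le M\le N^{1/3}$ and with suitable stepsizes (Theorem~\ref{th:up}).
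\item It is at least $cN^{-1/4}$ for plain \textsc{em}, clipped \textsc{em}, and clipped \textsc{saem} with small, nonincreasing, square-summable stepsizes. This holds from the usual uniform start, for every $M\le\sqrt N/\log N$, even if the true image is used to decide when to stop (Theorem~\ref{th:low}).
\item For $q=3/2$ it is at least $cN^{-3/10}$ for every estimator (Theorem~\ref{th:minimax}).
\end{itemize}
The first result rests on a discrete quotient rule, which reconciles a Euclidean total variation step with the Kullback--Leibler geometry of \textsc{em}. The second uses the likelihood as a clock: an iteration that has run long enough to resolve fine edges has already fitted the noise.

\subsection{Emission Data from Projections}

Let $\Omega=[0,1]^2$, and extend functions on $\Omega$ by zero. Let $\Lambda$ be the set of lines meeting $\Omega$, parameterized by angle $\theta\in[0,\pi)$ and offset $t$, with measure $d\theta\,dt/\pi$. The Radon transform $\R h(\ell)$ is the integral of $h$ over $\ell$, so $\int_\Lambda\R h=\int h$. The data are the points $\ell_1,\dots,\ell_m$, in random order, of a Poisson process on $\Lambda$ with intensity
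\[
N\nu,\qquad \nu:=\R\mu+\beta .
\]
Here $\mu$ is the true image and the known constant $\beta>0$ accounts for background events. Fix $0<\tau\le1/4$, $B\ge3$ and $V\ge1$. The true image belongs to
\[
\mathcal F:=\{\mu:\ 2\tau\le\mu\le B/2,\ \text{the variation of $\mu$ in $(0,1)^2$ is at most }V\}.
\]
Norms and inner products without subscripts are those of $L^2$. We write $|Dh|$ for the variation of $h$ over $\mathbb R^2$, and $\|u\|_N^2:=N^{-1}\sum_iu(\ell_i)^2$.

\subsection{Iterative Reconstruction on a Pixel Grid}

Divide $\Omega$ into $M\times M$ square pixels, where always $M\le\sqrt N/\log N$. A \emph{pixel image} is a function constant on each pixel, and $\Pi$ denotes averaging over pixels. Products, quotients and inequalities of images are pointwise. Let $X$ be the box of pixel images with $\tau\le x\le B$. With $r_{ij}$ the length of $\ell_i$ in pixel $j$, put
\[
a_{ij}:=M^2r_{ij}/N,\qquad(\BP u)_j:=\sum_ia_{ij}u(\ell_i),\qquad g(x):=\BP\frac1{\R x+\beta}.
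\]
The normalized negative log-likelihood is
\[
f(x):=\int x-\frac1N\sum_{i=1}^m\log\bigl(\R x(\ell_i)+\beta\bigr),
\]
and its $L^2$ gradient on pixel images is $\nabla f=1-g$. The secondary criterion is the periodic isotropic total variation used in~\cite{hzm}, in continuum units:
\[
TV(x):=\frac1M\sum_j\sqrt{(x_j-x_{j'})^2+(x_j-x_{j''})^2},
\]
where $j'$ and $j''$ are the pixels to the left of and below $j$. Finally, $\KL(u,x):=\int\{u\log(u/x)-u+x\}$. It satisfies $\|\sqrt u-\sqrt x\|^2\le\KL(u,x)\le\int(u-x)^2/x$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\beta,\tau,B,V$ and on the parameters $s$ and $\Gamma$ introduced below. All statements are for $N$ larger than such a constant.

\section{Algorithm Description}

We study iterations of the form
\begin{equation}\label{eq:alg}
\x{k+1/2}=\mathcal O(\lambda_k,\x k),\qquad \x{k+1}=\prox_{\gamma_{k+1}}(\x{k+1/2}),
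\end{equation}
where $\mathcal O$ is the \textsc{em} or \textsc{saem} operator and
\[
\prox_\gamma(y):=\arg\min_{x\in X}\ \tfrac12\|x-y\|^2+\gamma\,TV(x).
\]
This is the box-constrained denoising problem of~\cite{bt}, which we assume is solved exactly. If all $\gamma_k$ vanish, the second step only truncates pixel values, and we call the method \emph{clipped}. \emph{Plain} \textsc{em} omits the second step. The start is the uniform image that matches the counts: $\x0$ is $m/N-\beta|\Lambda|$, truncated to $[\tau,B]$.

For \textsc{saem}, the set $\{1,\dots,m\}$ is split once into a fixed number $s$ of ordered strings, independently of the lines given $m$. For \textsc{em} we set $s=1$.

\subsection{Properties of the Data}

The Fourier slice theorem gives, for $h\in L^2(\Omega)$,
\begin{equation}\label{eq:slice}
\|\R h\|^2=\frac1\pi\int_{\mathbb R^2}\frac{|\hat h(\omega)|^2}{|\omega|}\,d\omega .
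\end{equation}
The Cauchy--Schwarz inequality along lines gives $\|\R h\|\le C\|h\|$.

\begin{prop}\label{pr:radon}
(a) If $h\in L^2(\Omega)$ is supported on nonoverlapping squares of side $\rho$ and has mean zero on each, then $\|\R h\|^2\le C\rho\|h\|^2$.

(b) If $h$ is a pixel image, then $\|h\|^2\le CM\|\R h\|^2$ and $\|\R h\|_\infty^2\le CM^2\|\R h\|^2$.
\end{prop}
\begin{proof}
(a) Poincar\'e's inequality on each square gives $|\ip h\varphi|\le C\rho\|h\|\|\nabla\varphi\|$ for test functions $\varphi$. Thus $\int|\hat h|^2|\omega|^{-2}\le C\rho^2\|h\|^2$. Apply Cauchy--Schwarz in~\eqref{eq:slice}.

(b) The function $|\hat h|^2$ is an $M$-periodic function times $\mathrm{sinc}^2(\omega_1/M)\,\mathrm{sinc}^2(\omega_2/M)$. The $M\mathbb Z^2$-translates of this factor sum to one, and it is at least $(2/\pi)^4$ on $[-M/2,M/2]^2$. So that square carries a fixed fraction of $\int|\hat h|^2$, which proves the first bound. For almost every line the intersection lengths satisfy $\sum_jr_j^2\le2/M$, whence $|\R h|^2\le2M\|h\|^2$.
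\end{proof}

The noise is described by the centered linear functional
\[
\xi(h):=\frac1N\sum_i\frac{\R h(\ell_i)}{\nu(\ell_i)}-\int h .
\]
On pixel images, $\xi(h)=\ip\eta h$ with $\eta:=g(\mu)-1$. The cumulant of order $p\ge2$ of $\xi(h)$ is
\begin{equation}\label{eq:cum}
N^{1-p}\int_\Lambda(\R h)^p\nu^{1-p}.
\end{equation}
Suppose that $1/M\le\rho\le1$, that $|h|\le C\rho^{-2}$, and that the support of $h$ has diameter at most $C\rho$. Then \eqref{eq:cum} is at most $C_p(N\rho)^{1-p}\le C_p(N\rho)^{-p/2}$ in absolute value, and so
\begin{equation}\label{eq:mom}
\E\,\xi(h)^p\le C_p(N\rho)^{-p/2}\qquad(p\text{ even}).
\end{equation}
We set
\[
\sigma:=\sqrt{M/N},\qquad\bar\sigma:=\sigma\sqrt{\log N},\qquad b(x):=\|\R(x-\mu)\|_N .
\]
By~\eqref{eq:mom}, $\E\|\eta\|_4^4\le C\sigma^4$. With $\phi(u)=u-\log(1+u)$, we have the identity $f(x)-f(\mu)+\xi(x-\mu)=N^{-1}\sum_i\phi(\R(x-\mu)(\ell_i)/\nu(\ell_i))$. This quantity is nonnegative for every bounded $x\ge0$, and
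\begin{equation}\label{eq:taylor}
c\,b(x)^2\le f(x)-f(\mu)+\xi(x-\mu)\le C\,b(x)^2\qquad(0\le x\le B).
\end{equation}
Define also $G_i(x)_j:=a_{ij}/(\R x(\ell_i)+\beta)-1/m$, so that $\sum_iG_i=-\nabla f$.

\begin{prop}\label{pr:event}
For each $\mu\in\mathcal F$ there is an event $\mathcal E$, of probability at least $1-1/N$, on which $cN\le m\le CN$ and:

(a) $c\|\R h\|\le\|\R h\|_N\le C\|\R h\|$ for all pixel images $h$;

(b) $\|\sum_{i\in I}G_i(\mu)\|_\infty\le C\bar\sigma$ for every initial segment $I$ of a string, and $\|\eta\|_\infty\le C\bar\sigma$;

(c) $c\le\BP1\le C$, $\|\BP u\|\le C\|u\|_N$ and $\|\BP u\|_\infty\le C\sqrt M\|u\|_N$ for all $u$.
\end{prop}
\begin{proof}
Let $\bar m=\E m$. Except with probability $N^{-2}$ we have $|m/\bar m-1|\le C\sqrt{\log N/N}$. Condition on such an $m$. The lines are then independent, with density proportional to $\nu$, and $\beta\le\nu\le C$.

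For (a) we use the matrix Chernoff bound~\cite{tropp}. The average of $m$ independent positive semidefinite $n\times n$ matrices, each with mean the identity and norm at most $L$, has spectrum in $[1/2,3/2]$ except with probability $2ne^{-m/(12L)}$. Apply this to the forms $h\mapsto\R h(\ell_i)^2$, in a basis orthonormal for their mean. Here $n=M^2$, and $L\le CM^2$ by Proposition~\ref{pr:radon}(b). Hence $m/L\ge c\log^2N$.

For (b), the variables $G_i(\mu)_j$ have mean $1/\bar m-1/m$, variance at most $CM/N^2$ and size at most $CM/N$. Use Bernstein's inequality and a union bound over pixels and segments. Summing over the strings bounds $\eta$.

For (c), $\BP1$ is comparable to $g(\mu)=1+\eta$. Hence $(\BP u)_j^2\le C\sum_ia_{ij}u(\ell_i)^2$. Now use $\sum_jr_{ij}\le\sqrt2$ and $a_{ij}\le\sqrt2M/N$.
\end{proof}

In the rest of this section we work on $\mathcal E$.

\subsection{Expectation Maximization}

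For \textsc{em} we have $\lambda_k=1$ and $\mathcal O(1,x)=Tx:=x\,g(x)$. The next two inequalities are classical when there is no background~\cite{ct,vsk}.

\begin{prop}\label{pr:em}
For positive pixel images $x$ and $z$,
\begin{equation}\label{eq:em}
\KL(Tz,Tx)\le\KL(Tz,x)+f(z)-f(x).
\end{equation}
If $x^+=Tx$, or if $x\in X$ and $x^+=\prox_0(Tx)$, then
\begin{equation}\label{eq:desc}
f(x^+)\le f(x)-\KL(x^+,x).
\end{equation}
\end{prop}
\begin{proof}
Let $\alpha_i$ and $\varrho_i$ be the values at $\ell_i$ of $\R z/(\R z+\beta)$ and $(\R z+\beta)/(\R x+\beta)$. Each $g(x)_j/g(z)_j$ is a weighted mean of the $\varrho_i$, and Jensen's inequality gives $\int Tz\log(g(x)/g(z))\ge N^{-1}\sum\alpha_i\log\varrho_i$. Moreover,
\[
\int Tz\log g(z)\ge\int(Tz-z)=\frac1N\sum\alpha_i-\int z,\qquad
\int Tx=\frac1N\sum\{1-(1-\alpha_i)\varrho_i\}.
\]
Therefore $\KL(Tz,x)-\KL(Tz,Tx)=\int\{Tz\log g(x)+x-Tx\}$ is at least
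\[
\int(x-z)+\frac1N\sum\{\alpha_i\log\varrho_i+(1-\alpha_i)(\varrho_i-1)\}.
\]
Since $\varrho_i-1\ge\log\varrho_i$, this is at least $f(x)-f(z)$.

Jensen's inequality in each term of $f$, with the background as one more component, gives $f(x^+)-f(x)\le\int\{x^+-x-Tx\log(x^+/x)\}$. In each pixel $x^+$ lies between $x$ and $Tx$. Thus $(Tx-x^+)\log(x^+/x)\ge0$, and \eqref{eq:desc} follows.
\end{proof}

\subsection{String-Averaging Expectation Maximization}

Each string starts from $y=x$ and applies $y\leftarrow y\,(1+s\lambda G_i(y))$ for its indices $i$ in order. Then $\mathcal O(\lambda,x)$ is the mean of the $s$ end points~\cite{saem}. For $s=1$ this is a list-mode form of \textsc{ramla}. For \textsc{saem} we always assume $0<\lambda_k\le\lambda_*$, where $\lambda_*\le1/(2s)$ is a sufficiently small constant depending only on $\beta,\tau,B,s$.

\begin{prop}\label{pr:saem}
For $x\in X$ we have $\mathcal O(\lambda,x)=x\,(1-\lambda\nabla f(x)+\lambda^2e)$, where
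\[
\|e\|_\infty+\|\nabla f(x)\|_\infty\le C,\qquad\|e\|+\|\nabla f(x)\|\le C(b(x)+\bar\sigma).
\]
Furthermore, for $u\in X$,
\begin{equation}\label{eq:saem}
\KL(u,\mathcal O(\lambda,x))\le\KL(u,x)+\lambda\{f(u)-f(x)\}+C\lambda^2(b(x)+\bar\sigma)(\|x-u\|+b(x)+\bar\sigma).
\end{equation}
\end{prop}
\begin{proof}
For any nonnegative images $y_i$ we have $\sum_i|G_i(y_i)|\le C$ and $|G_i(y_i)|\le C\sigma^2$. Hence the pointwise maximum $Y$ of $|y-x|$ over all subiterates $y$ satisfies $Y\le C\lambda$. For the subiterate reached after an initial segment $I$ we have, pointwise,
\begin{equation}\label{eq:sub}
\Bigl|\log(y/x)-s\lambda\sum_{i\in I}G_i(x)\Bigr|\le C\lambda\,\BP\R Y+C\lambda^2\sigma^2 .
\end{equation}
By Proposition~\ref{pr:event}, $|\sum_{i\in I}G_i(x)|\le CZ$, where $Z:=\bar\sigma+\BP|\R(x-\mu)|$ and $\|Z\|\le C(b(x)+\bar\sigma)$. This bounds $\nabla f(x)$. It also gives $Y\le C\lambda(Z+\BP\R Y)$. Since $\|\BP\R Y\|\le C\|Y\|$ and $\lambda_*$ is small, $\|Y\|\le C\lambda\|Z\|$.

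Now $|y/x-1-\log(y/x)|\le C\lambda Y$. Averaging~\eqref{eq:sub} over the end points gives $\lambda^2|e|\le C(\lambda\BP\R Y+\lambda Y+\lambda^2\sigma^2)$, and both bounds on $e$ follow.

Finally, put $\delta=-\lambda\nabla f(x)+\lambda^2e$, so that $|\delta|\le1/2$. Then
\[
\KL(u,x(1+\delta))-\KL(u,x)=\int\{x\delta-u\log(1+\delta)\}\le\ip{x-u}\delta+B\|\delta\|^2,
\]
and convexity of $f$ gives~\eqref{eq:saem}.
\end{proof}

\subsection{Superiorization Sequences}

The proximal step is Euclidean, whereas \eqref{eq:em} and~\eqref{eq:saem} measure progress by $\KL$. For the total variation this mismatch costs only constant factors.

\begin{prop}\label{pr:prox}
Let $y$ be a positive pixel image, $\gamma\ge0$, $x=\prox_\gamma(y)$ and $u\in X$. Then
\[
\KL(u,x)\le\KL(u,y)+\frac\gamma\tau TV(u)-\frac{\gamma\tau}{B^2}TV(x).
\]
\end{prop}
\begin{proof}
We have $y-x=\gamma p+n$, with $p\in\partial TV(x)$ and $n$ normal to $X$ at $x$. Since $X$ is a box, $n(u-x)\le0$ in every pixel. Using $\log t\le t-1$,
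\[
\KL(u,x)-\KL(u,y)\le\ip{y-x}{u/x-1}\le\gamma\ip p{u/x-1}.
\]
The subgradient has the form $\ip ph=M^{-1}\sum_j\{p_j'(h_j-h_{j'})+p_j''(h_j-h_{j''})\}$. Each vector $(p_j',p_j'')$ has length at most one, and it is the direction of $(x_j-x_{j'},x_j-x_{j''})$ when the latter is nonzero. For $h=u/x-1$,
\[
h_j-h_{j'}=\frac{u_j-u_{j'}}{x_j}-\frac{u_{j'}}{x_jx_{j'}}(x_j-x_{j'}),
\]
and likewise for $j''$. The first terms contribute at most $TV(u)/\tau$. The products $p_j'(x_j-x_{j'})$ and $p_j''(x_j-x_{j''})$ are nonnegative and sum to $M\,TV(x)$. So the second terms contribute at most $-\tau B^{-2}TV(x)$.
\end{proof}

As superiorization requires, the perturbations leave the limit unchanged.

\begin{prop}\label{pr:limit}
Suppose $\gamma_{k+1}/\lambda_k\to0$ and, for \textsc{saem}, $\lambda_k\to0$ and $\sum\lambda_k=\infty$. On $\mathcal E$, the iteration~\eqref{eq:alg} converges to the unique minimizer $x^*$ of $f$ over $X$.
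\end{prop}
\begin{proof}
By Propositions~\ref{pr:radon}(b) and~\ref{pr:event}(a), $f$ is strongly convex on $X$, with $f(x)-f(x^*)\ge(c/M)\KL(x^*,x)$. For \textsc{saem}, Propositions~\ref{pr:saem} and~\ref{pr:prox} give
\[
\KL(x^*,\x{k+1})\le(1-c\lambda_k/M)\KL(x^*,\x k)+o(\lambda_k),
\]
which implies the claim.

For \textsc{em} we argue as in~\cite[Theorem~1]{hzm}. The continuous function $H(x)=\KL(\prox_0(Tx),x)$ vanishes only where the optimality conditions on $X$ hold. By~\eqref{eq:desc}, $f(\x{k+1})\le f(\x k)-H(\x k)+o(1)$. Fix $\epsilon>0$. For large $k$, the objective falls by a fixed amount whenever it exceeds $f(x^*)+\epsilon$, and otherwise rises by at most $o(1)$. Thus $f(\x k)\to f(x^*)$.
\end{proof}

\section{Theoretical Error Analysis}

\subsection{Superiorized Algorithms}

In this subsection $\zeta:=N^{-3/5}$ and $z:=\Pi\mu$. Poincar\'e's inequality on pixels and on pairs of adjacent pixels gives $\|z-\mu\|_1\le C/M$ and $TV(z)\le C$. Since $\mu$ is bounded, also $\|z-\mu\|^2\le C/M$. Proposition~\ref{pr:radon}(a) then gives
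\begin{equation}\label{eq:bz}
\E\,b(z)^2\le C\|\R(z-\mu)\|^2\le CM^{-2}.
\end{equation}
By~\eqref{eq:taylor} and Proposition~\ref{pr:event}(a), on $\mathcal E$ we have
\begin{equation}\label{eq:basic}
f(x)-f(z)\ge c\|\R(x-z)\|^2-\ip\eta{x-z}-Cb(z)^2\qquad(x\in X).
\end{equation}

Fix a smooth radial probability density $\psi$ supported in the unit disc, and let $\psi_\rho=\rho^{-2}\psi(\cdot/\rho)$. We have $\|h-\psi_\rho*h\|_1\le\rho|Dh|$. By~\eqref{eq:slice} and Plancherel's theorem,
\begin{equation}\label{eq:moll}
\|\psi_\rho*h\|^2\le C\rho^{-1}\|\R h\|^2,\qquad\int_0^\infty\|\psi_\rho*h\|^2d\rho\le C\|\R h\|^2 .
\end{equation}
We first show that an image of moderate variation cannot fit much noise.

\begin{prop}\label{pr:noise}
Let $M\ge N^{3/10}$ and $\delta>0$. There is a random variable $W\ge1$ with $\E W\le C_\delta$ such that, on $\mathcal E$, every $x\in X$ satisfies
\[
f(x)-f(z)\ge c\|\R(x-z)\|^2-\delta\zeta\,TV(x)-\zeta W .
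\]
\end{prop}
\begin{proof}
Let $h=x-z$, so $|Dh|\le C(TV(x)+1)$. Put $\rho_l=2^{-l}N^{-1/5}$. Define $\eta_0=\psi_{\rho_0}*\eta$, $h_0=\psi_{\rho_0}*h$ and, for $l\ge1$,
\[
\eta_l=(\psi_{\rho_l}+\psi_{\rho_{l-1}})*\eta,\qquad h_l=(\psi_{\rho_l}-\psi_{\rho_{l-1}})*h .
\]
The convolutions are symmetric and commute, so the series $\sum_{l\ge0}\ip{\eta_l}{h_l}$ telescopes to $\ip\eta h$. We have $\|h_l\|\le C\rho_l^{-1/2}\|\R h\|$ for all $l$, and $\|h_l\|_1\le C\rho_l|Dh|$ for $l\ge1$.

The value of $\psi_\rho*\eta$ at a point is $\xi$ applied to the pixel average, on $\Omega$, of a translate of $\psi_\rho$. So \eqref{eq:mom} applies at scale $\max(\rho,1/M)$. It gives $\E\eta_l^p\le C(N\rho_l)^{-p/2}$ pointwise, for $p=2$ and $p=14$.

For $\vartheta>0$, choose thresholds $\vartheta_0=0$ and $\vartheta_l=\vartheta2^{l/4}(N\rho_l)^{-1/2}$ for $l\ge1$. Then $\vartheta_l\rho_l=\vartheta2^{-l/4}\zeta$ for $l\ge1$, and therefore
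\[
|\ip\eta h|\le C\vartheta\zeta|Dh|+CU\|\R h\|,\qquad U:=\sum_{l\ge0}\rho_l^{-1/2}\bigl\|(|\eta_l|-\vartheta_l)_+\bigr\| .
\]
All $\eta_l$ are supported in a fixed bounded set. The term $l=0$ of $U$ has second moment at most $C/(N\rho_0^2)=C\zeta$. For $l\ge1$, the inequality $(|\eta_l|-\vartheta_l)_+^2\le\eta_l^{14}/\vartheta_l^{12}$ bounds the second moment by $C\vartheta^{-12}2^{-l}\zeta$. By Minkowski's inequality, $\E U^2\le C_\vartheta\zeta$.

Insert the bound on $\ip\eta h$ into~\eqref{eq:basic}, with $\vartheta$ small in terms of $\delta$, and absorb $CU\|\R h\|$ by Young's inequality. The claim follows with $W=C_\delta\{1+(U^2+b(z)^2)/\zeta\}$. Its mean is bounded because of~\eqref{eq:bz}.
\end{proof}

The next inequality passes from projections to images. It belongs to the family of interpolation inequalities in~\cite{cddd}, and we prove it by Ledoux's truncation argument~\cite{led}.

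\begin{prop}\label{pr:interp}
If $h$ is bounded, supported in $\Omega$ and of bounded variation, then $\int|h|^{3/2}\le C\|\R h\|\,|Dh|^{1/2}$.
\end{prop}
\begin{proof}
Fix $L\ge5$ and $\alpha>0$. For $t>0$ let $h^t=\mathrm{sign}(h)\min\{(|h|-t)_+,Lt\}$ and $\rho=\alpha t^{-1/2}$. Then $|h-h^t|\le t+|h|1_{|h|>Lt}$. Where $|h|>5t$ we have $|h^t|>4t$, so one of
\[
|h^t-\psi_\rho*h^t|,\qquad|\psi_\rho*h|,\qquad\psi_\rho*(|h|1_{|h|>Lt})
\]
exceeds $t$. Hence
\[
|\{|h|>5t\}|\le\frac\rho t|Dh^t|+\frac{\|\psi_\rho*h\|^2}{t^2}+\frac1t\int_{|h|>Lt}|h| .
\]
Integrate against $t^{1/2}dt$. The coarea formula gives $\int_0^\infty|Dh^t|\,dt/t=\log(L+1)|Dh|$, and \eqref{eq:moll} handles the second term. We obtain
\[
\tfrac23\,5^{-3/2}\int|h|^{3/2}\le\alpha\log(L+1)|Dh|+\frac C\alpha\|\R h\|^2+\frac2{\sqrt L}\int|h|^{3/2}.
\]
Take $L$ large enough to absorb the last term, and optimize over $\alpha$.
\end{proof}

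Our condition on the stepsizes is that, for a constant $\Gamma\ge1$, there is a finite block $\mathcal K$ of consecutive positive integers with
\begin{equation}\label{eq:sched}
\sum_{k\in\mathcal K}\lambda_k\ge\frac1{\Gamma\zeta},\qquad
\frac\zeta\Gamma\le\frac{\gamma_k}{\lambda_k}\le\Gamma\zeta\quad(k\in\mathcal K),
\end{equation}
and, for \textsc{saem} only, $\lambda_k\le\Gamma\zeta$ on $\mathcal K$.

The stepsizes need not depend on $N$. Take $\gamma_k=\gamma_0/(k+1)$ and $\lambda_k=\lambda_0(k+1)^{-p}$, with $p=0$, $\lambda_0=1$ for \textsc{em} and $1/2<p<1$ for \textsc{saem}. The condition then holds on $[K_0,2K_0]$, where $K_0=\lceil\zeta^{-1/(1-p)}\rceil$. The experiments of~\cite{hzm} use these exponents, with $p=0.51$, except that machine precision is added to the exponent of $\gamma_k$. For \textsc{em}, the summable choice $\gamma_k=\zeta(1-\zeta)^k$ is also admissible.

\begin{theo}\label{th:up}
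Let $N^{3/10}\le M\le N^{1/3}$. Run~\eqref{eq:alg} with \textsc{em} or \textsc{saem} under the above stepsize condition, for $K\ge\max\mathcal K$ iterations. Let $\hat x$ minimize $f+\zeta\,TV$ among $\x0,\dots,\x K$. Then
\[
\sup_{\mu\in\mathcal F}\E\int|\hat x-\mu|^q\le CN^{-3/10}\qquad(3/2\le q\le2).
\]
\end{theo}
\begin{proof}
Let $u=Tz$ for \textsc{em} and $u=z$ for \textsc{saem}. We have $|g(z)-1|\le|\eta|+C\BP|\R(z-\mu)|$. On $\mathcal E$, therefore,
\[
\|g(z)-1\|_\infty\le C\bar\sigma+C\sqrt M\,b(z),\qquad\|g(z)-1\|\le\|\eta\|+Cb(z).
\]
Let $\mathcal E'$ be the part of $\mathcal E$ on which $\|g(z)-1\|_\infty\le1/2$. There $u\in X$. By~\eqref{eq:bz} and Markov's inequality, the complement of $\mathcal E'$ has probability at most $C/M\le CN^{-3/10}$. The loss is bounded, so we may ignore this complement. Since $TV(h)\le CM\|h\|$ for pixel images and $M\sigma\le1$,
\[
\E[TV(u)1_{\mathcal E'}]\le C+CM(\sigma+1/M)\le C .
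\]

On $\mathcal E'$, for $k\in\mathcal K$, combine Proposition~\ref{pr:prox} with \eqref{eq:em} or~\eqref{eq:saem}. For a constant $c_1\in(0,1]$ this gives
\begin{multline*}
\lambda_k\{f(\x k)-f(z)+c_1\zeta\,TV(\x k)\}\\
\le\KL(u,\x{k-1/2})-\KL(u,\x{k+1/2})+C\lambda_k\zeta\{1+TV(u)\}.
\end{multline*}
The half-step iterates lie between two positive constants, so the divergences are bounded by $C$. Sum over $\mathcal K$ and use~\eqref{eq:sched}. For some $k\in\mathcal K$,
\[
f(\x k)-f(z)+c_1\zeta\,TV(\x k)\le C\zeta\{1+TV(u)\}.
\]

Apply Proposition~\ref{pr:noise} with $\delta=c_1/2$, and put $W'=W+TV(u)$. We get $TV(\x k)\le CW'$. By the choice of $\hat x$,
\[
f(\hat x)-f(z)+\zeta\,TV(\hat x)\le f(\x k)-f(z)+\zeta\,TV(\x k)\le C\zeta W'.
\]
Applying Proposition~\ref{pr:noise} to $\hat x$ now gives $TV(\hat x)\le CW'$ and $\|\R(\hat x-z)\|^2\le C\zeta W'$. By Proposition~\ref{pr:interp}, $\int|\hat x-z|^{3/2}\le C\sqrt\zeta\,W'$. Also $\int|z-\mu|^{3/2}\le C/M\le C\sqrt\zeta$. Taking expectations proves the case $q=3/2$. The other cases follow from $|\hat x-\mu|\le B$.
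\end{proof}

\subsection{Non-Superiorized Algorithms}

For a square $Q$ of side $\rho$, let $\chi_Q$ equal $\pm1$ on its four quarters in checkerboard fashion, and zero elsewhere. Then $\chi_Q$ has mean zero and $|D\chi_Q|=8\rho$. By scaling, $\|\R\chi_Q\|^2$ is a positive constant times $\rho^3$.

For $w\le1/8$, select $\lfloor1/(8w)\rfloor$ squares in $\Omega$ from the grid of side $2w$ anchored at the origin, and let
\[
\mu_w:=1+\tfrac12\sum_Q\chi_Q .
\]
Then $\mu_w\in\mathcal F$ and $\int\mu_w=1$. The selected squares have total area between $w/4$ and $w/2$. By Proposition~\ref{pr:radon}(a), $\|\R(\mu_w-1)\|\le Cw$.

\begin{theo}\label{th:low}
Let $1\le M\le\sqrt N/\log N$. Let $\x k$ be generated by plain \textsc{em}, by clipped \textsc{em}, or by clipped \textsc{saem} with nonincreasing stepsizes $\lambda_k\le\lambda_*$ such that $\sum\lambda_k^2\le\Gamma$. There is $w$, depending on $N$ and $M$, such that for $\mu=\mu_w$ and $3/2\le q\le2$,
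\[
\E\inf_{k\ge0}\int|\x k-\mu|^q\ge c\max\Bigl\{\frac1M,\Bigl(\frac MN\Bigr)^{1/3}\Bigr\}\ge cN^{-1/4}.
\]
\end{theo}
\begin{proof}
Let $\epsilon\in(0,1)$ be a small constant, fixed at the end. Until then $c$ and $C$ do not depend on $\epsilon$, and $N$ is large in terms of $\epsilon$.

Suppose first that $(\epsilon\sigma)^{2/3}<1/M$. Take $w=1/(8M)$. Each selected square lies inside one pixel. So every pixel image differs from $\mu$ by at least $1/2$ on half of each square, and its error is at least $c/M$. This settles the case.

Otherwise, take a multiple $w$ of $1/M$ in $[\frac12(\epsilon\sigma)^{2/3},(\epsilon\sigma)^{2/3}]$. Then $\mu=\mu_w$ is a pixel image. Put
\[
A=\sqrt w,\quad P=\epsilon\sigma A,\quad\Delta_k=f(\x k)-f(\mu),\quad t_k=\sum_{j<k}\lambda_j,\quad t_*=\frac A{\sqrt\epsilon\,\sigma}.
\]
We have $w^2\le P$. Since $\sigma\le N^{-1/4}$, we also have $A\to0$, $\bar\sigma/A\to0$ and $\bar\sigma^2\le P$, uniformly in $M$.

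\emph{Step 1: an image that fits the noise.} Take $\lfloor M/2\rfloor^2$ nonoverlapping squares $Q$ of $2\times2$ pixels, and let $v=\sum_Q\mathrm{sign}(\xi(\chi_Q))\chi_Q$. Then $|v|\le1$, $\|\R v\|^2\le C/M$ and $\ip\eta v=\sum_Q|\xi(\chi_Q)|$.

By~\eqref{eq:cum}, the variance of $\xi(\chi_Q)$ is comparable to $1/(NM^3)$. Its fourth cumulant is at most $C(NM)^{-2}$ times the variance, hence at most $C$ times the squared variance. H\"older's inequality gives $\E|\xi(\chi_Q)|\ge c(NM^3)^{-1/2}$, so $\E\ip\eta v\ge c\sigma$. Also $\E\ip\eta v^2\le\E\|\eta\|^2\le C\sigma^2$. By the Paley--Zygmund inequality, $\ip\eta v\ge c\sigma$ with probability at least $c$.

Applying Markov's inequality with large constants, we obtain an event $\mathcal E''\subset\mathcal E$ of probability at least $c$ on which
\[
\ip\eta v\ge c\sigma,\quad\|\eta\|_4\le C\sigma,\quad|\x0-1|\le CN^{-1/2},\quad|\ip\eta{\mu-1}|\le CwN^{-1/2}.
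\]
The remaining argument is deterministic on $\mathcal E''$. We have $b(\x0)^2\le C(w^2+1/N)$, so \eqref{eq:taylor} gives
\begin{equation}\label{eq:start}
|\Delta_0|+|\ip\eta{\x0-\mu}|\le CP .
\end{equation}
The image $z:=\mu+Av$ lies in $X$ and satisfies $\|z-\x0\|\le CA$. Since $A^2/M\le w^2\le P$, \eqref{eq:taylor} also gives
\begin{equation}\label{eq:overfit}
f(z)-f(\mu)\le-c\sigma A+CP .
\end{equation}

In Steps 2 and 3 we prove that, for all $k$,
\begin{gather}
\|\sqrt{\x k}-\sqrt{\x0}\|^2\le Ct_k(CP-\Delta_k),\label{eq:slow}\\
t_k\ge t_*\quad\Longrightarrow\quad f(\x k)\le f(z)+C\sqrt\epsilon\,\sigma A.\label{eq:fast}
\end{gather}

\emph{Step 2: plain and clipped \textsc{em}.} Sum~\eqref{eq:desc}, and use the triangle and Cauchy--Schwarz inequalities. The left side of~\eqref{eq:slow} is then at most $k(\Delta_0-\Delta_k)$, as required.

Next, $\|g(z)-1\|_\infty\le C\bar\sigma+CA\le CA$. Thus $Tz\in X$ and $\KL(Tz,\x0)\le CA^2$. By Proposition~\ref{pr:prox}, clipping does not increase $\KL(Tz,\cdot)$. Summing~\eqref{eq:em} and using the monotonicity of $f(\x k)$ gives $k\{f(\x k)-f(z)\}\le CA^2$. This proves~\eqref{eq:fast}.

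\emph{Step 3: clipped \textsc{saem}.} Let $d_k=\x{k+1}-\x k$, and let $e_k$ be the remainder in Proposition~\ref{pr:saem}. Clipping gives $d_k(\x{k+1/2}-\x k)\ge d_k^2$. Hence
\[
\ip{\nabla f(\x k)}{d_k}\le-\frac{\|d_k\|^2}{B\lambda_k}+\lambda_k\|e_k\|\|d_k\| .
\]
The Hessian of $f$ is bounded by $C$ on $X$, by Proposition~\ref{pr:event}(a). As $\lambda_*$ is small,
\begin{equation}\label{eq:almost}
\Delta_{k+1}\le\Delta_k-\frac{\|d_k\|^2}{2B\lambda_k}+B\lambda_k^3\|e_k\|^2 .
\end{equation}

Put $P_k=C_0P+B\sum_{j<k}\lambda_j^3\|e_j\|^2$, where $C_0\ge1$ is the constant in~\eqref{eq:start}, and put $D_k=\|\x k-\x0\|$. From \eqref{eq:almost}, \eqref{eq:taylor} and~\eqref{eq:start},
\begin{equation}\label{eq:three}
\Delta_k\le P_k,\qquad D_k^2\le2Bt_k(P_k-\Delta_k),\qquad-\Delta_k\le\ip\eta{\x k-\mu}\le P_k+C\sigma D_k .
\end{equation}
These imply $D_k^2\le Ct_k(P_k+t_k\sigma^2)$, and so $\sigma D_k\le C(P_k+t_k\sigma^2)$. By~\eqref{eq:taylor},
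\begin{equation}\label{eq:res}
(b(\x k)+\bar\sigma)^2\le C(P_k+t_k\sigma^2).
\end{equation}
The stepsizes are nonincreasing, so $\lambda_kt_k\le\Gamma$. Proposition~\ref{pr:saem} and~\eqref{eq:res} now give
\[
P_{k+1}-P_k\le C\lambda_k^2(P_k+\sigma^2)\le C\lambda_k^2P_k .
\]
Therefore $P_k\le CP$ for all $k$. Since the iterates lie in $X$, \eqref{eq:slow} follows from~\eqref{eq:three}. Moreover, \eqref{eq:almost} gives $f(\x k)\le f(\x j)+CP$ whenever $j\le k$.

Suppose $t_k\ge t_*$. For every $j$ with $t_j<t_*$ we have $\|\x j-z\|\le CA/\sqrt\epsilon$ and $(b(\x j)+\bar\sigma)^2\le C\sigma A/\sqrt\epsilon$. Sum~\eqref{eq:saem} over these $j$, with $u=z$, using again that clipping does not increase the divergence. The remainders total $o(A^2)$, because $\sum\lambda_j^2\le\Gamma$ and $\sigma/A\to0$. Hence
\[
\sum_{j:\,t_j<t_*}\lambda_j\{f(\x j)-f(z)\}\le CA^2 .
\]
The weights sum to at least $t_*$. So some $j<k$ has $f(\x j)\le f(z)+CA^2/t_*$, and \eqref{eq:fast} follows.

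\emph{Step 4: no iterate is accurate.} Suppose that $\int|\x k-\mu|^q\le\epsilon^2w$ for some $k$. Then $\|\x k-\mu\|_{3/2}\le(\epsilon^2w)^{1/q}\le\epsilon A$. By convexity and H\"older's inequality,
\begin{equation}\label{eq:nofit}
\Delta_k\ge-\ip\eta{\x k-\mu}\ge-\|\eta\|_3\,\epsilon A\ge-C\epsilon\sigma A .
\end{equation}
The set where $|\x k-\mu|>1/8$ has area at most $64\epsilon^2w$, which is at most $w/8$ for small $\epsilon$. So on a set of area at least $w/8$ we have $|\x k-\x0|\ge1/4$ and $\x k\le2$. The left side of~\eqref{eq:slow} is thus at least $cA^2$.

With~\eqref{eq:nofit}, this forces $t_k\ge cA/(\epsilon\sigma)$, which exceeds $t_*$ for small $\epsilon$. Then \eqref{eq:fast} and~\eqref{eq:overfit} give $\Delta_k\le(-c+C\sqrt\epsilon)\sigma A$. For small $\epsilon$ this contradicts~\eqref{eq:nofit}. Fix such an $\epsilon$. On $\mathcal E''$, every iterate has error greater than $\epsilon^2w$, which is of order $(M/N)^{1/3}\ge1/M$.
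\end{proof}

For clipped \textsc{em} and $q=2$, the exponent $1/4$ is exact. Indeed, let $h=x^*-\Pi\mu$, with $x^*$ the limit in Proposition~\ref{pr:limit}. On $\mathcal E$, \eqref{eq:basic} and Proposition~\ref{pr:radon}(b) give $\|h\|^2\le CM^2\|\eta\|^2+CMb(\Pi\mu)^2$. The expected infimum in Theorem~\ref{th:low} is therefore at most $C(M^3/N+1/M)$ for every $\mu\in\mathcal F$. This is $O(N^{-1/4})$ for $M=\lceil N^{1/4}\rceil$.

\subsection{Arbitrary Estimators}

The last bound is a standard application of Assouad's method.

\begin{theo}\label{th:minimax}
Every estimator $\hat\mu$ satisfies $\sup_{\mu\in\mathcal F}\E\int|\hat\mu-\mu|^{3/2}\ge cN^{-3/10}$.
\end{theo}
\begin{proof}
Split $\Omega$ into $J^2$ equal squares $Q$, with $J=\lceil N^{1/5}\rceil$. For signs $\omega_Q$ and $\epsilon\le1/8$, the images $\mu^\omega=1+(\epsilon/J)\sum_Q\omega_Q\chi_Q$ belong to $\mathcal F$. If two sign vectors differ in one place, the Kullback--Leibler divergence between the laws of the data is at most
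\[
(N/\beta)(2\epsilon/J)^2\|\R\chi_Q\|^2\le C\epsilon^2 .
\]
Fix $\epsilon$ so that, by Pinsker's inequality, the total variation distance between these laws is at most $1/2$. The two images are at $L^1(Q)$ distance $2\epsilon J^{-3}$. So the two expected $L^1(Q)$ errors of $\hat\mu$ sum to at least $\epsilon J^{-3}$. Average over the signs and sum over $Q$. Some $\omega$ has $\E\|\hat\mu-\mu^\omega\|_1\ge\epsilon/(2J)$, and Jensen's inequality finishes the proof.
\end{proof}

\section{Conclusions}

In the model studied here, superiorization changes the rate at which the image is recovered. With high probability the clipped and superiorized algorithms have the same limit, yet their worst-case errors under early stopping differ by a power of the dose. On the grids of Theorem~\ref{th:up}, the best non-superiorized iterate has worst-case error at least $cN^{-7/30}$, against $CN^{-3/10}$ for the selected superiorized iterate. No grid with at most $N/\log^2N$ pixels brings the former below $cN^{-1/4}$. Since Theorem~\ref{th:low} includes the clipped methods, the box alone does not account for the gain. In the $L^{3/2}$ norm, the superiorized methods attain the minimax rate $N^{-1/5}$ with no logarithmic factor.

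The lower bound is a worst-case statement, and its test image depends on $N$ and $M$. Minimax optimality is proved only for $q=3/2$. We have not treated post-filtered \textsc{em}, unrelaxed ordered subsets, zero background, transmission data, or the proximal step without a box.

\begin{thebibliography}{99}
\bibitem{am} M. del \'Alamo and A. Munk. Total variation multiscale estimators for linear inverse problems. \emph{Inf. Inference} 9, 2020.
\bibitem{bc} K. Barshad and Y. Censor. A new theorem of alternatives leading to sufficient conditions for the superiorization guarantee question of Dynamic String-Averaging in the inconsistent case. arXiv:2607.26489, 2026.
\bibitem{bt} A. Beck and M. Teboulle. Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems. \emph{IEEE Trans. Image Process.} 18, 2009.
\bibitem{bd} J. Browne and A. R. De Pierro. A row-action alternative to the EM algorithm for maximizing likelihoods in emission tomography. \emph{IEEE Trans. Med. Imaging} 15, 1996.
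\bibitem{ck} L. Cavalier and J.-Y. Koo. Poisson intensity estimation for tomographic data using a wavelet shrinkage approach. \emph{IEEE Trans. Inform. Theory} 48, 2002.
\bibitem{cddd} A. Cohen, W. Dahmen, I. Daubechies and R. DeVore. Harmonic analysis of the space BV. \emph{Rev. Mat. Iberoam.} 19, 2003.
\bibitem{ct} I. Csisz\'ar and G. Tusn\'ady. Information geometry and alternating minimization procedures. \emph{Statist. Decisions}, Suppl. 1, 1984.
\bibitem{don} D. L. Donoho. Nonlinear solution of linear inverse problems by wavelet--vaguelette decomposition. \emph{Appl. Comput. Harmon. Anal.} 2, 1995.
\bibitem{gh} E. Gardu\~no and G. T. Herman. Superiorization of the ML-EM algorithm. \emph{IEEE Trans. Nucl. Sci.} 61, 2014.
\bibitem{hlr} M. Haltmeier, A. Leit\~ao and E. Resmerita. On regularization methods of EM-Kaczmarz type. arXiv:0810.3619, 2008.
\bibitem{saem} E. S. Helou, Y. Censor, T.-B. Chen, I-L. Chern, \'A. R. De Pierro, M. Jiang and H. H.-S. Lu. String-averaging expectation-maximization for maximum likelihood estimation in emission tomography. arXiv:1402.2455, 2014.
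\bibitem{hzm} E. S. Helou, M. V. W. Zibetti and E. X. Miqueles. Superiorization of incremental optimization algorithms for statistical tomographic image reconstruction. arXiv:1608.04952, 2016.
\bibitem{hgdc} G. T. Herman, E. Gardu\~no, R. Davidi and Y. Censor. Superiorization: an optimization heuristic for medical physics. arXiv:1208.1172, 2012.
\bibitem{jcj} W. Jin, Y. Censor and M. Jiang. Bounded perturbation resilience of projected scaled gradient methods. arXiv:1507.07302, 2015.
\bibitem{js} I. M. Johnstone and B. W. Silverman. Speed of estimation in positron emission tomography and related inverse problems. \emph{Ann. Statist.} 18, 1990.
\bibitem{led} M. Ledoux. On improved Sobolev embedding theorems. \emph{Math. Res. Lett.} 10, 2003.
\bibitem{lz} S. Luo and T. Zhou. Superiorization of EM algorithm and its application in single-photon emission computed tomography (SPECT). arXiv:1209.6116, 2012.
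\bibitem{rei} E. Resmerita, H. W. Engl and A. N. Iusem. The expectation-maximization algorithm for ill-posed integral equations: a convergence analysis. \emph{Inverse Problems} 23, 2007.
\bibitem{sv} L. A. Shepp and Y. Vardi. Maximum likelihood reconstruction for emission tomography. \emph{IEEE Trans. Med. Imaging} 1, 1982.
\bibitem{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{vsk} Y. Vardi, L. A. Shepp and L. Kaufman. A statistical model for positron emission tomography. \emph{J. Amer. Statist. Assoc.} 80, 1985.
\end{thebibliography}

\end{document}
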